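# Every Totally Bounded Model Has an Approximate Fisher Kernel of Leave-one-out Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-out (LOO) kernel was introduced to replace the Fisher kernel when no parametric model is available, but it was justified only in the parametric case. In this paper, for any model that is totally bounded in the Hellinger distance, we construct a density estimator whose LOO kernel behaves like a Fisher kernel. Its spectrum is bounded, and its expected trace is controlled by a local metric entropy. It approximately reproduces the score of every smooth submodel satisfying two moment bounds, on average along the submodel. As a consequence, latent class labels become linearly learnable. If the class densities lie in a family with covering number $N(\epsilon)$, and $D=\log(N(\epsilon)/\epsilon)$, then $D/\epsilon^3$ inputs and $D/\epsilon$ labels give the posterior probability with mean squared error $O(\epsilon)$, on average over the class prior. We also show that the averaging along submodels cannot be dropped. No computational efficiency is claimed.

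## 1 Introduction

A generative model can supply a kernel machine with its features. The standard construction is the Fisher kernel of Jaakkola and Haussler[7]. If the class label is a latent variable of the model, then its posterior probability is, up to a constant, one of the scores of the model. So a linear classifier in the Fisher feature space can express the Bayes rule, and the dimension of this space is only the number of parameters. Later analyses[14] and Bayesian variants[11] also start from a parametric model.

Tsuda and Kawanabe[15] removed the parameters from the definition. Their *leave-one-out kernel* (LOO kernel) compares the movements of an arbitrary density estimate under single deletions. They proved that it tends to the Fisher kernel for maximum likelihood in a regular parametric model, and they gave an experiment for a nonparametric estimate. Whether an LOO kernel can do the work of the Fisher kernel in a general model was left open. Accuracy of the estimator is not enough: if it selects from a finite list and no single deletion alters its choice, the kernel is zero. It is not even clear that a suitable kernel exists, because the scores at one density can span a space whose dimension is exponential in the metric entropy.

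In this paper, we show that every Hellinger totally bounded model has an estimator whose LOO kernel does this work, approximately and on average along each smooth submodel (Theorem 1). The model needs no parametrization, no convexity and no bound on likelihood ratios. The bounds hold for finite samples with universal constants. For a tolerance $\delta$, the estimator attains the rate of Le Cam[9] and Birgé[3] up to a factor $O(1/\delta)$.

We then obtain a nonparametric counterpart of the guarantee of Jaakkola and Haussler (Theorem 2). One kernel, computed without labels, serves every latent label of the model at most values of the class prior. When the model is locally low dimensional, its global complexity affects only the number of unlabeled points. In one example the number of labels does not grow with the input dimension, whereas every fixed kernel needs exponentially many.

The closest geometric work is that of David, Eriksson-Bique and Schul[6], who extend results of Alberti, Csörnyei and Preiss. They attach to a doubling subset of Hilbert space a field of low dimensional subspaces containing almost every tangent of every curve in the set. Our kernel gives a statistical analogue at a single scale. It needs no doubling assumption, and it is computed from a sample without knowing the true density. On the statistical side, [12] and [4] study how small the effect of changing one observation can be made, whereas we also have to control the directions of these effects.

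## 2 The LOO kernel and the Fisher kernel

We first fix notation. Densities are taken with respect to a $\sigma$-finite measure $dx$ on $\mathcal X$, and $H(p,q)=\|\sqrt p-\sqrt q\|$ is the Hellinger distance. Our statements are unchanged when $dx$ is replaced by an equivalent measure, so we assume that it is a probability measure. The letter $C$ denotes universal constants.

Let $\hat p$ be a density estimate from $x_1,\dots,x_n$, and let $\hat p^{(i)}$ be the estimate without $x_i$. The LOO kernel[15] is

$$K(x_i,x_j)=4(n-1)^2\Big\langle\sqrt{\hat p}-\sqrt{\hat p^{(i)}},\ \sqrt{\hat p}-\sqrt{\hat p^{(j)}}\Big\rangle .$$

Let $A$ be the matrix with entries $K(x_i,x_j)/n$. We equip $\mathbb R^n$ with the norm $\|g\|_n^2=n^{-1}\sum_i g_i^2$, and we identify a function with the vector of its values on the sample. The symbol $E_p$ denotes expectation for an independent sample from $p$.

**The Fisher kernel** As an operator on $L^2(p)$, the Fisher kernel of a regular model is the orthogonal projection onto the span of the scores. Thus its norm is one, its trace is the dimension of the model, and it leaves every score fixed. We will establish approximate versions of these three properties for $A$.

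**Scores without parameters** A *path* is a family of densities $(p_t)_{0\le t\le1}$ with a common support, on which $\log p_t(x)$ is twice continuously differentiable in $t$, such that the score $f_t=\partial_t\log p_t$ satisfies

$$E_t f_t^4\le1,\qquad E_t(\partial_tf_t)^2\le1 .$$

Here $E_t=E_{p_t}$. Other finite moment bounds reduce to these by rescaling $t$ and subdividing the interval. The scores of a model are the scores of the paths lying in it.

## 3 The LOO kernel for general models

A model enters through a finite list of densities $q_1,\dots,q_N$, typically a net, with weights $w_j>0$. Fix a tolerance $0<\delta\le1/100$ and a resolution $1\le k\le\delta n$. Define

$$L_j=\log\sum_{l}\frac{w_l}{w_j}\,e^{-\delta^2kH^2(q_j,q_l)},\qquad d(p)=\min_j\big\{1+kH^2(p,q_j)+L_j\big\}.$$

For equal weights, $L_j$ is the logarithm of a soft count of the neighbors of $q_j$, and $0\le L_j\le\log N$. The ratio $d(p)/k$ is a localized index of resolvability[2].

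**Theorem 1.** *For any such list, weights, $\delta$, $k$ and $n$, there is a deterministic symmetric density estimator with the following properties.*

*(a) For every density $p$, $\;E_pH^2(\hat p,p)\le C\,d(p)/k$.*

*(b) For every sample, $\|A\|\le C$. For every density $p$, $\;E_p\operatorname{tr}A\le C\,d(p)$.*

*(c) For every path,*

$$\int_0^1E_t\|Af_t-f_t\|_n^2\,dt\le C\Big(\delta+\sup_t\sqrt{d(p_t)/k}\Big).$$

For example, suppose that the model has an $\epsilon_n$-net with at most $e^{n\epsilon_n^2}$ points, where $n\epsilon_n^2\ge1$. Every totally bounded model has such nets with $\epsilon_n\to0$, and the smallest such $\epsilon_n^2$ is the minimax rate for the usual nonparametric classes[17]. With equal weights and $k=\delta n$, the bounds on the risk, the trace and the error in (c) become

$$C\epsilon_n^2/\delta,\qquad Cn\epsilon_n^2,\qquad C(\delta+\epsilon_n/\sqrt\delta).$$

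The theorem also provides a tangent space by kernel PCA. At most $2\operatorname{tr}A$ eigenvalues of $A$ exceed $1/2$, and every $f$ is within $2\|Af-f\|_n$ of the span of their eigenvectors.

(Proof) We build an accurate map from randomly marked samples to a Hilbert space, with Lipschitz constant $1+O(\delta)$. Along a path this map must keep pace with the true density, and its Lipschitz constant allows this only if its derivative is aligned with the score. Averaging over the marks turns the derivative into an exact LOO difference.

We may assume that the $q_j$ are distinct, strictly positive, and constant on the cells of one finite partition $\mathcal B$ of $\mathcal X$. Indeed, replacing them by sufficiently close positive simple densities changes $d(p)$ by at most one, uniformly in $p$. Merging equal densities and adding their weights does not increase $d(p)$.

**An embedding of densities** For $u\ge0$ put

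$$a(u)=(1-u)_+^2,\qquad \zeta(u)=-ua'(u)=2u(1-u)_+,\qquad c_0=\int\zeta^2=\frac2{15}.$$

Let $\gamma(\lambda)=a(\cdot/\lambda^2)\in L^2(\mathbb R_+)$ for $\lambda>0$, and $\gamma(0)=0$. This curve is $C^2$ on $(0,\infty)$, with $\gamma'(\lambda)=2\lambda^{-1}\zeta(\cdot/\lambda^2)$ and

$$\|\gamma(\lambda)\|=\lambda/\sqrt5,\qquad\|\gamma'(\lambda)\|^2=4c_0<1,\qquad\|\gamma''(\lambda)\|\le C/\lambda. \tag{1}$$

For an integrable $q\ge0$, define $\Theta_q\in\mathcal H=L^2(\mathcal X\times\mathbb R_+)$ by $\Theta_q(x,\cdot)=\gamma(\sqrt{q(x)})$. Thus $\Theta_q(x,s)=a(s/q(x))$ where $q(x)>0$. By (1),

$$H^2(p,q)/5\le\|\Theta_p-\Theta_q\|^2\le H^2(p,q). \tag{2}$$

Write $\Theta_j=\Theta_{q_j}$ and $\Delta_{jl}=\|\Theta_j-\Theta_l\|$. Let $\mathcal H_0$ be the span of the $\Theta_j$.

**Marked samples** Consider finitely many points $x_i$ with marks $\xi_i\in[0,1]$. In each cell, sort the marks in decreasing order and append zeros. Multiplying by $n^{-1/2}$, whatever the number of points, gives a vector $W\in\mathcal W=\ell^2(\mathcal B\times\mathbb N)$. Setting a mark to zero has the same effect on $W$ as deleting its point. Sorting does not increase Euclidean distances, so two markings of the same points satisfy

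$$\|W-W'\|^2\le n^{-1}\sum_i(\xi_i-\xi_i')^2. \tag{3}$$

We give the observations the marks $\xi_i=a(U_i)$, where the $U_i$ are independent, uniform on $[0,1]$ and independent of the sample. From now on $E_p$ also averages over the $U_i$, and $E_U$ averages over them alone. Random weights of this kind are familiar from the Bayesian bootstrap[10].

**Lemma 1.** *There is a map $F:\mathcal W\to\mathcal H_0$ with Lipschitz constant $(1-26\delta)^{-1/2}$ such that, for all $p$ and $j$,*

$$E_p\|F(W)-\Theta_j\|^2\le C\big(H^2(p,q_j)+(1+L_j)/k\big).$$

(Proof) We test between pairs of densities with the potentials of one-dimensional optimal transport. Fix $x$. Define $\tau_{jl}$ on $(0,1]$ by $\tau_{jl}(\Theta_j(x,s))=\Theta_l(x,s)$ for $0\le s<q_j(x)$, and put

$$\varphi_{jl}(x,\xi)=2\int_0^\xi(z-\tau_{jl}(z))\,dz .$$

This function depends on $x$ only through its cell, and it vanishes at $\xi=0$.

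The points $(\Theta_j(x,s),\Theta_l(x,s))$, $s\ge0$, trace a monotone curve from $(1,1)$ to $(0,0)$. The maps $\tau_{jl}$ and $\tau_{lj}$ describe this curve over the two axes. Young's inequality gives $\xi\xi'\le\int_0^\xi\tau_{jl}+\int_0^{\xi'}\tau_{lj}$, that is,

$$\varphi_{jl}(x,\xi)+\varphi_{lj}(x,\xi')\le(\xi-\xi')^2,$$

with equality on the curve. Define

$$\Phi_{jl}(W)=\frac1n\sum_i\varphi_{jl}(x_i,\xi_i),\qquad \mu_{jl}=\iint\varphi_{jl}(x,\Theta_j(x,s))\,dx\,ds .$$

Summing the inequality over the sorted coordinates of any two marked samples, and integrating the equality, we obtain

$$\Phi_{jl}(W)+\Phi_{lj}(W')\le\|W-W'\|^2,\qquad\mu_{jl}+\mu_{lj}=\Delta_{jl}^2. \tag{4}$$

Clearly $|\varphi_{jl}|\le2$. The Cauchy–Schwarz inequality and the substitution $z=\Theta_j(x,s)$ give

$$\varphi_{jl}(x,\xi)^2\le\frac8{q_j(x)}\int(\Theta_j(x,s)-\Theta_l(x,s))^2ds .$$

Since $\Theta_j(x,s)=0$ for $s\ge q_j(x)$, it follows that

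$$\iint\varphi_{jl}(x,\Theta_j(x,s))^2\,dx\,ds\le8\Delta_{jl}^2. \tag{5}$$

Now set

$$R_j(W)=\max_l\Big\{\mu_{jl}-\Phi_{jl}(W)-13\delta\Delta_{jl}^2+\frac1{\delta n}\log\frac{w_l}{w_j}\Big\}.$$

The term $l=j$ is zero, so $R_j\ge0$. By (4),

$$(1-26\delta)\Delta_{jl}^2\le\|W-W'\|^2+R_j(W)+R_l(W'). \tag{6}$$

Enlarge $\mathcal W$ by new orthonormal vectors $e_{j,W}$, one for each $j$ and each $W$ arising from a marked sample. By (6), the assignment

$$W+\sqrt{R_j(W)}\,e_{j,W}\longmapsto\Theta_j$$

is well defined and $(1-26\delta)^{-1/2}$-Lipschitz. The Kirszbraun–Valentine theorem[16] states that a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. Let $F$ be the restriction to $\mathcal W$ of such an extension. Then, for every marked sample and every $j$,

$$\|F(W)-\Theta_j\|^2\le2R_j(W). \tag{7}$$

To bound the risk, let $\Pi$ be a Poisson process on $\mathcal X\times\mathbb R_+$ with intensity $n\,dx\,ds$. Let $W_q$ be obtained by giving each point $(x,s)\in\Pi$ the location $x$ and the mark $\Theta_q(x,s)$. Almost surely, only finitely many marks are nonzero. The Poisson exponential formula, the bound $e^z-1-z\le z^2$ for $|z|\le1$, and (5) give

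$$E\exp\{\delta n(\mu_{jl}-\Phi_{jl}(W_{q_j}))\}\le\exp(8\delta^2n\Delta_{jl}^2).$$

Hence, by (2),

$$Ee^{\delta nR_j(W_{q_j})}\le\sum_l\frac{w_l}{w_j}e^{-5\delta^2n\Delta_{jl}^2}\le e^{L_j}.$$

Jensen's inequality and (7) yield $E\|F(W_{q_j})-\Theta_j\|^2\le2L_j/k$. Also, (2) and (3) give $E\|W_p-W_{q_j}\|^2\le H^2(p,q_j)$.

It remains to pass to exactly $n$ points. On $\{p>0\}$, the pairs $(x,u)$ with $u=s/p(x)$ form a Poisson process with intensity $np(x)\,dx\,du$. Let $u_*$ be the $(n+1)$-th smallest value of $u$. The first $n$ values divided by $u_*$ are uniform order statistics, and their locations are independent draws from $p$. So $W_{u_*p}$ has the law of $W$ under $E_p$.

Since $\zeta\le1/2$,

$$|a(u/u_*)-a(u)|\le\min\{1,|\log u_*|/2\}\le2|u_*-1|.$$

This difference is nonzero for at most $n+N'$ points, where $N'$ is Poisson with mean $n$. Since $E(u_*-1)^4\le C/n^2$, (3) and the Cauchy–Schwarz inequality give $E\|W_{u_*p}-W_p\|^2\le C/n$. The lemma follows from the Lipschitz property of $F$. □

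**Reducing the trace** The next map has a derivative of small Hilbert–Schmidt norm near the $\Theta_j$. It uses a quadratic program similar to Q-aggregation[5], with offsets chosen as for power diagrams with prescribed masses[1].

**Lemma 2.** *There is a $C^1$ map $P:\mathcal H_0\to\operatorname{conv}\{\Theta_1,\dots,\Theta_N\}$ with Lipschitz constant $(1-\delta)^{-1}$ such that, for all $y$ and $j$,*

$$k\|P(y)-\Theta_j\|^2+\|P'(y)\|_{HS}^2\le C\big(k\|y-\Theta_j\|^2+L_j\big).$$

(Proof) Let $Z$ be standard Gaussian on $\mathcal H_0$. Put $\sigma^2=1/(40k)$ and $\beta=\delta/\sigma$. Let $g_j$ be the density of $\beta\Theta_j+Z$, and define

$$r_j=\int g_j\,\frac{w_j^2g_j}{\sum_lw_l^2g_l}.$$

The fraction is at least $\big(\sum_l(w_l/w_j)\sqrt{g_l/g_j}\big)^{-2}$. By (2),

$$\int\sqrt{g_jg_l}=e^{-\beta^2\Delta_{jl}^2/8}\le e^{-\delta^2kH^2(q_j,q_l)}.$$

So Jensen's inequality gives $r_j\ge e^{-2L_j}$.

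Let $\alpha$ minimize $V(\alpha)=\int\max_j\alpha_jg_j$ subject to $\alpha\ge0$ and $\sum_j\alpha_jr_j=1$. A maximum dominates any weighted average, so $V(\alpha)\ge\sum_j\alpha_jr_j=1$. Let $\Omega_j$ be the set where $\alpha_jg_j$ attains the maximum. Ties form a null set because the $\Theta_j$ are distinct, and therefore $\partial_jV(\alpha)=\int_{\Omega_j}g_j$.

The optimality conditions give a number $c$ with $\partial_jV\ge cr_j$, with equality when $\alpha_j>0$. Multiplying by $\alpha_j$ and summing shows that $c=V(\alpha)\ge1$. Thus

$$\Pr(\beta\Theta_j+Z\in\Omega_j)\ge e^{-2L_j}\quad\text{for all }j. \tag{8}$$

In particular every $\alpha_j$ is positive. With $h_j=\beta\|\Theta_j\|^2/2-\beta^{-1}\log\alpha_j$, we have

$$\Omega_j=\{z:\langle z,\Theta_l-\Theta_j\rangle\le h_l-h_j\text{ for all }l\}.$$

For a probability vector $\rho$ write $\Theta^\rho=\sum_l\rho_l\Theta_l$. Let $Q(y)=\Theta^\rho$, where $\rho$ minimizes

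$$\frac{1-\delta}2\|\Theta^\rho\|^2-\langle y,\Theta^\rho\rangle+\sigma\sum_l\rho_lh_l .$$

This is the proximal map of a closed convex function, evaluated at $y/(1-\delta)$. So $Q$ is well defined and $(1-\delta)^{-1}$-Lipschitz. The optimality condition at the $j$-th vertex shows that $Q(\Theta_j+\sigma z)=\Theta_j$ whenever $\beta\Theta_j+z\in\Omega_j$.

Talagrand's inequality[13] bounds the squared quadratic Wasserstein distance to the standard Gaussian by twice the relative entropy. Applied to the Gaussian conditioned on a set $\Omega$, it gives $E\operatorname{dist}(Z,\Omega)^2\le2\log(1/\Pr(Z\in\Omega))$. Taking $\Omega=\Omega_j-\beta\Theta_j$ and using (8), we get

$$E\|Q(y+\sigma Z)-\Theta_j\|^2\le C(\|y-\Theta_j\|^2+\sigma^2L_j). \tag{9}$$

Define $P(y)=EQ(y+\sigma Z)$. Then

$$P'(y)v=\sigma^{-1}E[\langle Z,v\rangle(Q(y+\sigma Z)-\Theta_j)].$$

By Jensen's and Bessel's inequalities, both $\|P(y)-\Theta_j\|^2$ and $\sigma^2\|P'(y)\|_{HS}^2$ are at most the left side of (9). □

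**Returning to densities** We need a left inverse of $\gamma$ whose gradient on the curve is tangent to the curve.

**Lemma 3.** *There is a $C$-Lipschitz function $\kappa$ on $L^2(\mathbb R_+)$, continuously differentiable away from $0$, such that $\kappa(\gamma(\lambda))=\lambda$, $\kappa(\theta)\ge0$ for $\theta\ge0$, and*

$$\Big\|\nabla\kappa(\theta)-\frac{\gamma'(\lambda_0)}{4c_0}\Big\|\le C\min\Big\{1,\frac{\|\theta-\gamma(\lambda_0)\|}{\lambda_0}\Big\}\qquad(\theta\ne0,\ \lambda_0>0). \tag{10}$$

(Proof) Put $\kappa(0)=0$. For $\theta\neq0$, let $\lambda=\sqrt5\|\theta\|$ and

$$\kappa(\theta)=\lambda+\frac{\langle\gamma'(\lambda),\theta-\gamma(\lambda)\rangle}{4c_0}=\frac58\lambda+\frac{\langle\gamma'(\lambda),\theta\rangle}{4c_0}.$$

The second expression uses $\langle\gamma',\gamma\rangle=\lambda/5$. These expressions give $\kappa(\gamma(\lambda))=\lambda$ and nonnegativity. Differentiating,

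$$4c_0\nabla\kappa(\theta)=\gamma'(\lambda)+\langle\gamma''(\lambda),\theta-\gamma(\lambda)\rangle\nabla\lambda .$$

This is bounded by (1), since $\|\theta-\gamma(\lambda)\|\le\lambda$ and $\|\nabla\lambda\|=\sqrt5$.

Let $e=\|\theta-\gamma(\lambda_0)\|$. Then $|\lambda-\lambda_0|\le\sqrt5e$ and $\|\theta-\gamma(\lambda)\|\le Ce$. If $\sqrt5e\le\lambda_0/2$, then (10) follows from the bound on $\gamma''$. Otherwise it follows from boundedness. □

**The estimator** Let $G=P(F(W))$. For a sample of any size, define

$$\Psi(x)=E_U\,\kappa(G(x,\cdot))\ge0 .$$

To normalize it, fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$, and put

$$\sqrt{\hat p}=\mathcal N(\Psi),\qquad\mathcal N(\psi)=\frac{\psi+\vartheta(\|\psi\|^2)}{\|\psi+\vartheta(\|\psi\|^2)\|}.$$

On the convex cone of nonnegative functions the denominator is at least $1/2$, so the first two derivatives of $\mathcal N$ are bounded there.

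Apply Lemmas 1 and 2 with the index attaining $d(p)$. Together with (2) and Lemma 3, they give

$$E_p\|G-\Theta_p\|^2+E_p\|\Psi-\sqrt p\|^2\le C\frac{d(p)}k,\qquad E_p\|P'(F(W))\|_{HS}^2\le Cd(p). \tag{11}$$

Since $\mathcal N(\sqrt p)=\sqrt p$, this proves (a).

**LOO differences as derivatives** Let $\phi$ be a Lipschitz function of the marks, and let $\xi^{(i)}$ be $\xi$ with its $i$-th coordinate set to zero. Then

$$E_U[\phi(\xi)-\phi(\xi^{(i)})]=E_U[\zeta(U_i)\,\partial_i\phi(\xi)]. \tag{12}$$

To see this, fix the other coordinates, write the difference as $\int_{U_i}^1(-a'(u))\,\partial_i\phi|_{\xi_i=a(u)}\,du$, and integrate over $U_i$.

Fix the sample. By (3), the map $\xi\mapsto G$ is Lipschitz for $\|\cdot\|_n$ with constant

$$\Lambda=(1-\delta)^{-1}(1-26\delta)^{-1/2}\le1+C\delta.$$

Its derivative $J:(\mathbb R^n,\|\cdot\|_n)\to\mathcal H$ exists almost surely by Rademacher's theorem. It satisfies $\|J\|\le\Lambda$ and $\|J\|_{HS}\le C\|P'(F(W))\|_{HS}$.

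Since $G(x,\cdot)\ne0$ for every $x$, we can define $M:\mathcal H\to L^2(\mathcal X)$ by

$$(M\theta)(x)=2\langle\nabla\kappa(G(x,\cdot)),\theta(x,\cdot)\rangle,\qquad\|M\|\le C .$$

Let $\boldsymbol\zeta$ be the diagonal matrix with entries $\zeta(U_i)$, and let $\Psi^{(i)}$ be $\Psi$ computed without $x_i$. Define operators on $(\mathbb R^n,\|\cdot\|_n)$ by

$$T_0g=2\sum_ig_i(\Psi-\Psi^{(i)}),\qquad Tg=2\sum_ig_i\Big(\sqrt{\hat p}-\sqrt{\hat p^{(i)}}\Big).$$

By the definition of $A$ and by (12),

$$A=(1-1/n)^2\,T^*T,\qquad T_0=E_U[MJ\boldsymbol\zeta]. \tag{13}$$

Hence $\|T_0\|\le C$, and $E_p\|T_0\|_{HS}^2\le Cd(p)$ by (11). In particular $\|\Psi-\Psi^{(i)}\|^2\le C/n$. Taylor's formula gives $T=\mathcal N'(\Psi)T_0+\mathcal E$, where

$$\|\mathcal E\|_{HS}^2\le Cn\sum_i\|\Psi-\Psi^{(i)}\|^4\le\frac Cn\|T_0\|_{HS}^2\le C. \tag{14}$$

So $\|T\|\le C$ and $E_p\|T\|_{HS}^2\le Cd(p)$. This proves (b).

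**Reproducing the scores** Fix a path and put $\varepsilon=\sup_t\sqrt{d(p_t)/k}$. By (b), we may assume $\varepsilon\le1$. The curve $t\mapsto\Theta_{p_t}$ has derivative

$$\dot\Theta_t(x,s)=f_t(x)\,\zeta(s/p_t(x)),\qquad\|\dot\Theta_t\|^2=c_0E_tf_t^2=E_t\|\boldsymbol\zeta f_t\|_n^2 .$$

The $t$-derivative of $\dot\Theta_t(x,s)$ is bounded by $C(|\partial_tf_t|+f_t^2)1_{\{s\le p_t(x)\}}$. By the moment bounds, $t\mapsto\dot\Theta_t$ is therefore $C$-Lipschitz in $\mathcal H$.

Let $\bar G=E_UG$, and let $\bar G^{(i)}$ be its value without $x_i$. These depend only on the cells of the observations. The probability of a cell $B$ is absolutely continuous in $t$ with derivative $E_t[f_t1_B]$. In particular $E_tf_t=0$ for almost every $t$. Since $\bar G^{(i)}$ is independent of $x_i$, (12) gives, for almost every $t$,

$$\frac d{dt}E_t\bar G=\sum_iE_t[f_t(x_i)(\bar G-\bar G^{(i)})]=E_t[J\boldsymbol\zeta f_t]. \tag{15}$$

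The bias $b_t=E_t\bar G-\Theta_{p_t}$ satisfies $\|b_t\|\le C\varepsilon$ by (11). Expanding the squares and using (15),

$$\begin{aligned}e_t&:=E_t\big[\|J\boldsymbol\zeta f_t-\dot\Theta_t\|^2+\|J^*\dot\Theta_t-\boldsymbol\zeta f_t\|_n^2\big]\\&\le2(1+\Lambda^2)\|\dot\Theta_t\|^2-4\langle\dot\Theta_t,E_t[J\boldsymbol\zeta f_t]\rangle\\&=2(\Lambda^2-1)\|\dot\Theta_t\|^2-4\langle\dot\Theta_t,\dot b_t\rangle .\end{aligned}$$

Integrating the last term by parts, we obtain

$$\int_0^1e_t\,dt\le C(\delta+\varepsilon). \tag{16}$$

It remains to carry this alignment from $J$ to $T$. Fix $t$ with $E_tf_t=0$, drop it from the notation where possible, and put $v=f\sqrt p$. On $\{p>0\}$ we have $\dot\Theta(x,\cdot)=\frac12v(x)\gamma'(\sqrt{p(x)})$. So (10), the bound $\min\{1,z\}^2\le z$ and $E_tf^4\le1$ give

$$\|M\dot\Theta-v\|^2+\|M^*v-\dot\Theta/c_0\|^2\le C\int f^2\sqrt p\;\|G(x,\cdot)-\Theta_p(x,\cdot)\|\,dx\le C\|G-\Theta_p\|.$$

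By (13) and $E_U\boldsymbol\zeta^2=c_0\mathrm{Id}$,

$$\begin{aligned}T_0f-v&=E_U\big[M(J\boldsymbol\zeta f-\dot\Theta)+(M\dot\Theta-v)\big],\\T_0^*v-f&=E_U\big[\boldsymbol\zeta J^*(M^*v-\dot\Theta/c_0)+c_0^{-1}\boldsymbol\zeta(J^*\dot\Theta-\boldsymbol\zeta f)\big].\end{aligned}$$

Both have mean square at most $C(e_t+\varepsilon)$.

The operator $\mathcal N'(\sqrt p)$ is the orthogonal projection onto the complement of $\sqrt p$, so it fixes $v$. Write $T=\mathcal N'(\sqrt p)T_0+\mathcal E_1$. By (11) and (14), $\|\mathcal E_1\|\le C$ and $E_t\|\mathcal E_1\|^2\le C\varepsilon^2$. Since $E_t\|f\|_n^4\le1$, the Cauchy–Schwarz inequality gives $E_t\|\mathcal E_1f\|^2\le C\varepsilon$. Also $E_t\|\mathcal E_1^*v\|_n^2\le C\varepsilon^2$.

Thus $Tf-v$ and $T^*v-f$ have mean square at most $C(e_t+\varepsilon)$, and so does

$$T^*Tf-f=T^*(Tf-v)+(T^*v-f).$$

Finally $\|A-T^*T\|\le C/n\le C\delta$. Now (16) proves (c), which completes the proof of Theorem 1. □

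## 4 The LOO kernel for classification

Let $p^0$ and $p^1$ be the densities of two classes. Fix $t_0\in\mathbb R$, and for $0\le t\le1$ let the class prior $\pi_t$ have log-odds $t_0+t$. The input density and the posterior probability are

$$p_t=\pi_tp^1+(1-\pi_t)p^0,\qquad\eta_t=\pi_tp^1/p_t .$$

Draw $n$ independent pairs $(x_i,y_i)$ with $y_i\in\{0,1\}$, and reveal the labels on a uniformly random set $I$ of $m\ge1$ indices. Let $\bar y$ be the mean of the revealed labels. We use the linear rule along the difference of the two class centroids in the feature space:

$$\hat\eta_i=\bar y+\frac1m\sum_{j\in I}(y_j-\bar y)K(x_i,x_j).$$

**Theorem 2.** *For the LOO kernel of Theorem 1, any $p^0,p^1,t_0$, and $\bar d=\sup_td(p_t)$,*

$$\int_0^1E_t\|\hat\eta-\eta_t\|_n^2\,dt\le C\Big(\delta+\sqrt{\bar d/k}+\bar d/m\Big). \tag{17}$$

(Proof) The score is $f_t=\eta_t-\pi_t$, and $\partial_tf_t=\eta_t(1-\eta_t)-\pi_t(1-\pi_t)$. So $(p_t)$ is a path. Put $z_j=(n/m)1_{\{j\in I\}}$ and $g_j=z_j(y_j-\pi_t)$. Then

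$$\hat\eta-\eta_t=(Af_t-f_t)+A(g-f_t)+(\bar y-\pi_t)(\mathbf 1-A\mathbf 1)-(\bar y-\pi_t)A(z-\mathbf 1).$$

Theorem 1(c) bounds the first term. Given the inputs, $z$ has mean $\mathbf 1$ and covariance at most $(n/m)\mathrm{Id}$, while $g$ has mean $f_t$ and covariance at most $(n/m+1/4)\mathrm{Id}$. So the second and fourth terms have conditional mean square at most $2\operatorname{tr}(A^2)/m\le C\operatorname{tr}A/m$. The third term has mean square at most $C/m$. Theorem 1(b) finishes the proof. □

If $m\le n/2$, exchangeability shows that the error at any one unlabeled point obeys (17) with the constant doubled. An unseen point is handled by appending it to the sample. Thresholding $\hat\eta_i$ at $1/2$ then exceeds the Bayes error by at most twice the root mean squared error.

**Arbitrary class densities**

**Corollary 1.** *Let $0<\epsilon\le1/100$. Suppose that a family $\mathcal F$ of densities is covered by $N(\epsilon)$ Hellinger balls of radius $\epsilon$, and put $D=\log(N(\epsilon)/\epsilon)$. If $n\ge D/\epsilon^3$, there is one estimator for which the left side of (17) is at most $C\epsilon$, for all $p^0,p^1\in\mathcal F$, all $t_0$ and all $D/\epsilon\le m\le n$.*

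(Proof) List, with equal weights, the mixtures of two centers with proportions $\sin^2(i\epsilon)$, for integers $0\le i\le2/\epsilon$. By joint convexity and data processing for $H^2$, every $p_t$ is within $2\epsilon$ of the list. Take $\delta=\epsilon$ and $k=D/\epsilon^2$. Then $\bar d\le CD$. □

**Locally low dimensional models** In the next statement, the global entropy $D$ does not enter the number of labels.

**Corollary 2.** *Let a set $\mathcal M$ of densities be covered by $e^D$ balls of radius $r_0\le1$ centered in $\mathcal M$. Suppose that, for some $b,B\ge1$ and all $0<\epsilon\le r\le r_0$, each ball of radius $r$ centered in $\mathcal M$ contains at most $(Br/\epsilon)^b$ points of any $\epsilon$-separated subset of $\mathcal M$. Let $0<\delta\le1/100$ and $d_0=b\log(B/\delta)$. If*

$$n\ge\frac{4(D+d_0)}{\delta^3r_0^2},$$

*then there is one estimator with $E_p\operatorname{tr}A\le Cd_0$ on $\mathcal M$ for which the left side of (17) is at most $C(\delta+d_0/m)$ whenever $(p_t)$ lies in $\mathcal M$.*

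(Proof) Take $k=\delta n$, $\epsilon=\sqrt{b/k}$, and a maximal $\epsilon$-separated subset of $\mathcal M$ with equal weights. The number $z=(\delta r_0/\epsilon)^2$ satisfies $z\ge4(D+d_0)/b$. So $\epsilon\le r_0$ and

$$\log N\le D+d_0+\tfrac b2\log z\le bz/2=\delta^2kr_0^2/2 .$$

Given $p\in\mathcal M$, choose $j$ with $H(p,q_j)\le\epsilon$. Since $H^2(q_j,q_l)\ge H^2(p,q_l)/2-\epsilon^2$,

$$e^{L_j}\le e^{\delta^2b}\sum_le^{-\delta^2kH^2(p,q_l)/2}.$$

The terms with $H(p,q_l)>r_0$ sum to at most one. Grouping the others into shells of width $\epsilon/\delta$ bounds their sum by

$$\sum_{i\ge0}\big(B(i+1)/\delta\big)^be^{-bi^2/2}\le(3B/\delta)^b .$$

Thus $d(p)\le Cd_0$ and $\sqrt{d(p)/k}\le C\delta$. Apply Theorems 1 and 2. □

## 5 Examples

**Fixed kernels** Let $\mathcal X=\{\pm1\}^h$ with the uniform measure. For a nonempty set $S$ of coordinates, let $\chi_S$ be their product, and take the classes $p^1=1+\chi_S$ and $p^0=1-\chi_S$. For $t_0=1$, the input densities form $2^h-1$ circular arcs at Hellinger distance more than $1/5$ from each other. Corollary 2 applies with $b=1$ and $D=O(h)$. So mean squared error $O(\delta)$ is reached with $O((h+\log(1/\delta))/\delta^3)$ inputs and $O(\log(1/\delta)/\delta)$ labels.

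In contrast, let $K_0$ be any kernel fixed in advance. Consider predictors in the span of the constant function and the functions $K_0(\cdot,x_j)$ at the $m$ labeled inputs. We use a standard dimension argument (see [8]). Generate these inputs by rejection from uniform proposals, accepting $x$ with probability $p_t(x)/2$. With probability at least $1/2$, the first $4m$ proposals suffice. The predictor then lies in a space of dimension at most $4m+1$ that does not depend on $S$.

The $\chi_S$ are orthonormal, $\eta_t=(1+\chi_S)/2$, and $p_t\ge1/5$. By Bessel's inequality, the mean squared test error averaged over $S$ is at least

$$\frac1{20}\Big(\frac12-\frac{4m+1}{2^h-1}\Big).$$

Thus a fixed kernel needs of the order of $2^h$ labels.

**Averaging over the path is necessary** In the same example, let the class prior be exactly $1/2$. The inputs are then uniform whatever $S$ is, and the score is $f=\chi_S/2$. When the inputs are distinct, the matrix $\sum_S\chi_S\chi_S^\top$ of sample values is at most $2^h\mathrm{Id}$.

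Let $A$ be any positive semidefinite matrix computed from the inputs. Since $\|Af-f\|_n^2\ge\|f\|_n^2-2\langle f,Af\rangle_n$, the average of $E\|Af-f\|_n^2$ over $S$ is at least

$$\tfrac14(1-n^22^{-h})-E\operatorname{tr}A/n .$$

So the integral in Theorem 1(c) cannot be replaced by a supremum for any kernel satisfying (b).

**The square root is necessary** Let $\mathcal X=\{1,\dots,2n^2\}\times\{\pm1\}$ with the uniform measure. Put $\omega(i,z)=\omega_iz$ for independent random signs $\omega_i$. For $0<\varepsilon\le1$,

$$p_t=1+\tfrac14\varepsilon\,\omega\sin(t/\sqrt\varepsilon)$$

is a path. If the list consists of the uniform density and $k=\varepsilon^{-2}$, then $\sup_t\sqrt{d(p_t)/k}\le\sqrt2\,\varepsilon$.

With probability at least $3/4$, the inputs have distinct first coordinates. Given such inputs, the $f_t(x_i)$ are independent and centered, with variance at least $\frac1{16}\varepsilon\cos^2(t/\sqrt\varepsilon)$. Also $\operatorname{tr}(A-\mathrm{Id})^2\ge n-2\operatorname{tr}A$, and $\int_0^1\cos^2(t/\sqrt\varepsilon)\,dt\ge1/4$. So if $E_t\operatorname{tr}A\le n/8$ on all these paths, the integral in (c) is at least $\varepsilon/128$ for one of them. Hence the square root in (c) cannot be replaced by a higher power.

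## 6 Conclusion

In this paper, we showed that a totally bounded model always admits an estimator whose LOO kernel has bounded spectrum, has expected trace controlled by local entropy, and approximately reproduces scores on average along paths. The main reason for using the Fisher kernel, that latent labels become linear in a small feature space, therefore survives without a parametric model.

Our estimator is built from a net and a Lipschitz extension, and we prove nothing about standard choices such as the nearest neighbor estimate. It would be useful to know which practical estimators have the same properties. We also do not know whether the factor $1/\delta$ in the risk is needed. Finally, Corollary 1 uses the entropy at scale $\epsilon$, whereas fitting the two class densities from labeled data uses it at scale $\sqrt\epsilon$. The two have the same order when the entropy grows like a power of $\log(1/\epsilon)$. For larger classes, it remains open whether a kernel computed without labels can close this gap.

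## References

1. F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.
2. A.R. Barron and T.M. Cover. Minimum complexity density estimation. *IEEE Trans. Information Theory*, 37(4):1034–1054, 1991.
3. L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65:181–237, 1983.
4. A. Chakraborty, Y. Luo, and R.F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.
5. D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 40(3):1878–1905, 2012.
6. G.C. David, S. Eriksson-Bique, and R. Schul. Coarse and pointwise tangent fields. arXiv:2508.04653, 2025.
7. T.S. Jaakkola and D. Haussler. Exploiting generative models in discriminative classifiers. In *NIPS 11*, pages 487–493. MIT Press, 1999.
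8. P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Proc. COLT*, 2020.
9. L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1):38–53, 1973.
10. D.B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 9(1):130–134, 1981.
11. M. Seeger. Covariance kernels from Bayesian generative models. In *NIPS 14*, pages 905–912. MIT Press, 2002.
12. J.A. Soloff, R.F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.
13. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6(3):587–600, 1996.
14. K. Tsuda, S. Akaho, M. Kawanabe, and K.-R. Müller. Asymptotic properties of the Fisher kernel. *Neural Computation*, 16(1):115–137, 2004.
15. K. Tsuda and M. Kawanabe. The leave-one-out kernel. In *Proc. ICANN 2002*. Springer, 2002.
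16. F.A. Valentine. A Lipschitz condition preserving extension for a vector function. *American Journal of Mathematics*, 67(1):83–93, 1945.
17. Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5):1564–1599, 1999.
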